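\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}

\title{A trust region type algorithm with nearly logarithmic complexity for subanalytic families of nonconvex-strongly concave minimax problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order methods for nonconvex-strongly concave minimax problems need, in the worst case, a number of evaluations that is polynomial in $1/\eps$ and in the condition number. We show that both dependences become nearly logarithmic when the objective ranges over a globally subanalytic family, such as one piecewise analytic formula with varying bounded data. Assume a Lipschitz Hessian, a bounded sublevel set, exact arithmetic and an exact second-order oracle. Then a deterministic Minimax Trust Region algorithm with Continuation (MINIMAX-TRC) finds an $(\eps,\sqrt\eps)$-second order stationary point within $C\log(\Lambda/\eps)\log\log(\Lambda/\eps)$ evaluations. Here $\Lambda$ is a known bound on the usual problem constants. The constant $C$ depends only on the family, in particular on its dimension, and is not estimated. The bound is global and uniform over the family. It needs no nondegeneracy, and the algorithm is not told the family. The dependence on $\eps$ is optimal up to the $\log\log$ factor. The same bound holds for Moreau stationarity when the objective is only concave in the maximization variable and this variable ranges over a fixed polytope.
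\end{abstract}

\section{Introduction}
This paper is about the minimax problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\max_{y\in\R^m} f(x,y),
\end{equation}
in which $f$ is smooth and $\mu$-strongly concave in $y$, and no convexity in $x$ is assumed. A typical source is adversarial training \cite{sinha}. To avoid strict saddle points of $P(x)=\max_y f(x,y)$, one looks for an approximate second order stationary point (SSP) of $P$.

Yao and Xu \cite{yaoxu} gave two trust region methods for this task, MINIMAX-TR and MINIMAX-TRACE. Both take $\cO(\eps^{-3/2})$ iterations, as do the cubic Newton methods of \cite{luo,chen}. MINIMAX-TRACE is also quadratically convergent, provided that its iterates approach a nondegenerate minimizer. The worst case over all smooth problems is now known. With $\kappa$ the condition number, about $\kappa^{3/4}\eps^{-3/2}$ evaluations are necessary and sufficient \cite{zhou,zhang}.

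The instances that prove this lower bound become more complicated as $\eps$ decreases. In applications the formula for $f$ is usually fixed, and only the data and the hyperparameters vary. They can still make the problem arbitrarily ill conditioned or degenerate. A local convergence theorem then gives no bound on the total work, because the time needed to reach its neighborhood depends on the instance. We ask for the worst-case complexity over all instances of one formula.

\subsection{Contributions}
We call a globally subanalytic family of objectives a \emph{model}. Let $\Lambda$ bound $1/\mu$, the radius of a sublevel set and the derivatives of $f$ near that set (Assumption \ref{ass:basic}). Put $L=\log(\Lambda/\eps)$.

\begin{itemize}
\item We propose the deterministic algorithm MINIMAX-TRC. On every instance of a model $\M$ it finds an $(\eps,\sqrt\eps)$-SSP with at most $C_\M L\log L$ evaluations of $(f,\nabla f,\nabla^2 f)$ (Theorem \ref{thm:main}). The algorithm knows neither the model nor the parameters of the instance. The constant is the same for all instances, and the exponent of $L$ does not grow with the dimension.
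\item Because the bound is uniform, a regularization or penalty parameter can be a power of $\eps$ at the cost of a constant factor. This gives the same bound for Moreau stationarity in nonconvex-concave problems over a fixed polytope (Theorem \ref{thm:concave}). For families definable in an arbitrary o-minimal structure, a variant needs $\cO((\Lambda/\eps)^\vartheta)$ evaluations for every $\vartheta>0$ (Theorem \ref{thm:omin}).
\item On one semialgebraic model with $n=m=1$, every randomized algorithm needs $\Omega(\log(1/\eps))$ evaluations, while MINIMAX-TR and MINIMAX-TRACE need $\Omega(\eps^{-1/2})$ iterations (Theorem \ref{thm:lower}).
\end{itemize}

The method follows curves on which all partial derivatives but one are constant, and it parametrizes them by the value of $f$. A model has a bounded number of values at which such curves break down. Between two of these values we extrapolate with fractional powers, and each breakdown is crossed by a trust region step. The extrapolation may land on a different curve, but this does no harm, since the parameter itself measures the progress.

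These are results on evaluation complexity in exact arithmetic. We do not estimate $C_\M$. Our proof gives a constant that is at least exponential in $n+m$, and we make no claim about practical performance.

\subsection{Related Works}
\noindent\textbf{Second-order methods for minimax problems.} Further algorithms for \eqref{problem} appear in \cite{wangxu,ma}. The optimal dependence on $\kappa$ is due to Zhou et al.\ \cite{zhou} and Zhang et al.\ \cite{zhang}. Without strong concavity, Guo and Xu \cite{guoxu} proved that the complexity of Moreau stationarity is $\Theta(\eps^{-18/7})$. The lower bounds use chain constructions in growing dimension, as in \cite{carmon}. Fixing the dimension is not enough to escape polynomial rates: for functions with Lipschitz gradient they are unavoidable even in the plane \cite{vavasis,hz}.

\medskip\noindent\textbf{Tame optimization.} The {\L}ojasiewicz inequality gives convergence rates on each subanalytic problem \cite{ab,chen,ma}. These rates are sublinear for large exponents, and their constants are not uniform over a family. Bounds on the length of trajectories can be made uniform \cite{dk}, but they lead to polynomial rates. Explicitly given semialgebraic problems can be solved to high accuracy by elimination \cite{renegar}. A member of a known analytic family can be identified from finitely many evaluations \cite{sontag}. Neither approach applies to a black box from an unknown piecewise analytic model. In that setting even approximate global minimization takes polynomially many evaluations (Remark \ref{rem:global}). We know of no earlier polylogarithmic bound for stationary points that is uniform over such models.

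\medskip\noindent\textbf{Continuation.} Releasing one coordinate at a time goes back to variable dimension algorithms \cite{lt}, and it was used for minimax problems in \cite{ston}. Regularizing a homotopy by a generic perturbation is the idea of \cite{cmy}, and our volume estimate is a simple case of the quantitative Sard theorem \cite{yomdin83}. Extrapolation in fractional powers is the power series endgame of \cite{msw}. See \cite{kkz} for a recent superlinear endgame at corank-one singularities. Endgames are local methods for one fixed system. The description of definable families by discs and annuli comes from the preparation theorem \cite{lr,paru}; see also \cite{yomdin08,bn}.

\section{Preliminaries}
We write $z=(x,y)$, $N=n+m$ and $y^*(x)=\arg\max_y f(x,y)$. Norms are Euclidean or spectral. The closed ball of radius $r$ about the origin of $\R^N$ is $B_r$, and $B=B_1$. The starting point is $x=0$. An \emph{evaluation} returns $f(z)$, $\nabla f(z)$ and $\nabla^2f(z)$ at one point. A point $x$ is an \emph{$(\eps,\delta)$-SSP} if $\norm{\nabla P(x)}\le\eps$ and $\nabla^2P(x)\succeq-\delta\mathbf I$.

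\begin{assumption}\label{ass:basic}
Numbers $\Lambda\ge16$ and $R\in[1,\Lambda]$ are known such that the following hold.
\begin{enumerate}
\item[(1)] $f$ is $C^2$ on $\R^N$ and $\mu$-strongly concave in $y$, with $\mu\ge1/\Lambda$.
\item[(2)] On $B_{4R}$ we have $\norm{\nabla f}\le\Lambda$ and $\norm{\nabla^2f}\le\Lambda$, and $\nabla^2f$ is $\Lambda$-Lipschitz.
\item[(3)] If $\norm x\le4R$ and $P(x)\le P(0)+1$, then $(x,y^*(x))\in B_R$.
\end{enumerate}
\end{assumption}

The standing assumptions of \cite{yaoxu}, which include compact sublevel sets, imply these conditions for suitable $R$ and $\Lambda$.

Until Section \ref{sec:ext}, \emph{definable} means globally subanalytic, that is, definable in the o-minimal structure $\R_{\rm an}$ \cite{vddm}. Definable sets are closed under Boolean operations and projections, so derivatives of definable functions are definable. The fibers of a definable set have a uniformly bounded number of connected components.

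\begin{definition}
A \emph{model} is a definable set $\M\subset\R^p\times\R^N\times\R$. A function $f$ satisfying Assumption \ref{ass:basic} is an \emph{instance} of $\M$ if, for some $\theta\in\R^p$,
\[
\{(z,u):z\in B_{4R},\ (\theta,z,u)\in\M\}=\{(z,f(z)):z\in B_{4R}\}.
\]
\end{definition}

A formula in $(\theta,z)$ defines a model if it uses arithmetic operations, roots, maxima, and real analytic functions whose arguments stay in fixed compact subsets of their domains. Examples are splines of bounded degree with a bounded number of arbitrary knots, and training objectives for a fixed network and sample size with analytic or piecewise polynomial activations and bounded data and weights.

\medskip\noindent\textbf{Normalization.} Let $\eps\in(0,1]$ and $\eps_0=\eps/(128\Lambda^5)$. In Sections \ref{sec:alg} and \ref{sec:cx} and in the rest of this section, we replace $f$ by $(f(4Rz)-f(0))/(128\Lambda^4)$. This adds three parameters to the model. The new function satisfies $f(0)=0$ and $\eps_0\le\mu\le1$. On $B$ it satisfies $\norm{\nabla f}\le1/2$ and $\norm{\nabla^2f}\le1$, and its Hessian is $1$-Lipschitz. Moreover,
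\begin{equation}\label{level}
\norm x\le1\ \text{ and }\ P(x)\le P(0)+\eps_0\quad\Longrightarrow\quad(x,y^*(x))\in B_{1/4}.
\end{equation}
An $(\eps_0,\eps_0)$-SSP of the new problem gives an $(\eps,\eps)$-SSP of the original one, and hence an $(\eps,\sqrt\eps)$-SSP.

For a \emph{tilt} $v\in\R^N$ let $f_v(z)=f(z)-v^\top z$ and $P_v(x)=\max_yf_v(x,y)$. Let $y_v^*(x)$ be the maximizer and put $z_v(x)=(x,y_v^*(x))$. Strong concavity gives
\begin{equation}\label{sc}
\norm{y-y_v^*(x)}\le\frac{\norm{\nabla_yf_v(x,y)}}{\mu},\qquad
0\le P_v(x)-f_v(x,y)\le\frac{\norm{\nabla_yf_v(x,y)}^2}{2\mu}.
\end{equation}
As in \cite{chen}, $\nabla P_v(x)=\nabla_xf_v(z_v(x))$ and $\nabla^2P_v(x)=H(z_v(x))$, where
\[
H=\nabla^2_{xx}f-\nabla^2_{xy}f\,(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f.
\]
On $B$, the map $H$ is bounded by $2/\mu$ and is $4/\mu^2$-Lipschitz.

\begin{lemma}\label{lem:local}
If $z\in B$, $\norm v\le\eps_0^3$, $\norm{\nabla_yf_v(z)}\le\eps_0^3$ and $f_v(z)\le P(0)$, then $\norm z\le1/3$.
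\end{lemma}
\begin{proof}
We have $\norm{\nabla_yf(z)}\le2\eps_0^3$. By \eqref{sc}, $P(x)\le P(0)+\eps_0^3+2\eps_0^5$ and $\norm{y-y^*(x)}\le2\eps_0^2$. Now apply \eqref{level}.
\end{proof}

The next statement is the subanalytic preparation theorem of Lion--Rolin and Parusi\'nski \cite{lr,paru}, in the form recalled in \cite{cm}.

\begin{lemma}\label{lem:prep}
Let finitely many definable functions of $(\theta,t)\in\R^p\times\R$ be given. There are an integer $q_0\ge1$ and a finite partition of $\R^{p+1}$ into definable cells with the following property. The nonempty fibers of a cell over $\theta$ are either all points or all open intervals. On a cell of the second kind there is a function $c_*(\theta)$ such that $\tau=|t-c_*(\theta)|>0$ and each given function has the form
\[
A(\theta)\,\tau^{j/q_0}\,V\big(\phi(\theta),\,b_1(\theta)\tau^{1/q_0},\,b_2(\theta)\tau^{-1/q_0}\big),\qquad j\in\mathbb Z.
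\]
The argument of $V$ stays in a bounded set, and $V$ is analytic and nonzero on a neighborhood of the closure of that set.
\end{lemma}

\begin{definition}
Let $I$ be a bounded open interval and $c_*\notin I$. Let $r_-$ and $r_+$ be the infimum and the supremum of $|t-c_*|$ on $I$. A map $\gamma:I\to\R^N$ is \emph{$q$-regular with center $c_*$} if the following hold.
\begin{enumerate}
\item[(R1)] For each $t_0\in I$ there is a holomorphic map on the closed disc $|\zeta-t_0|\le|t_0-c_*|/q$ that is bounded by $q$ and agrees with $\gamma$ at the points of $I$ in the disc.
\item[(R2)] There is a holomorphic map $\Gamma$ on the possibly empty annulus $qr_-<|u|^q<r_+/q$ that is bounded by $q$ and satisfies $\gamma(t)=\Gamma(|t-c_*|^{1/q})$ whenever $t\in I$ and the right side is defined.
\end{enumerate}
\end{definition}
This property passes to subintervals.

\begin{lemma}\label{lem:regular}
Let finitely many bounded definable maps $\gamma_j(\theta,t)\in\R^N$ be given. There are integers $J$ and $q_1$ such that, for every $\theta$, at most $J$ points cut $(-1,1)$ into open intervals with the following property. On each interval, the maps $\gamma_j(\theta,\cdot)$ are $q$-regular with a common center, for every multiple $q$ of $q_1$.
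\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:prep} to all components. By compactness there are $C,\delta>0$ such that each $V$ extends holomorphically, with bound $C$, to the complex $\delta$-neighborhood of the range of its argument. Since $|V|$ is bounded away from zero on that range, we may also assume that $|A|\tau^{j/q_0}$, $|b_1|\tau^{1/q_0}$ and $|b_2|\tau^{-1/q_0}$ are at most $C$ on the cell. Let $q$ be a large multiple of $q_0$.

Replacing $\tau$ by $\tau(1+\zeta)$ with $|\zeta|\le1/q$ moves the argument of $V$ by less than $\delta$ and at most doubles the modulus of the prefactor. This gives (R1).

For (R2), replace $\tau^{1/q_0}$ by $u^{q/q_0}$. We have $|b_1|r_+^{1/q_0}\le C$ and $|b_2|\le Cr_-^{1/q_0}$. So on the annulus the last two arguments of $V$ have modulus at most $Cq^{-1/q_0}<\delta/4$. The argument of $V$ is therefore within $\delta$ of its value at the point of $I$ with $\tau=|u|^q$. The prefactor has the same modulus as at that point.
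\end{proof}

\section{A Minimax Trust Region Algorithm with Continuation}\label{sec:alg}
The core of the method is the recursive procedure SOLVE$(k,v,x,\eta)$ of Algorithm \ref{alg:solve}. It finds an $(\eta,\eta)$-SSP of $P_v$ with respect to $x_1,\dots,x_k$, and it keeps $x_{k+1},\dots,x_n$ frozen. It also depends on an integer $q\ge2$. Each call uses the numbers
\begin{equation}\label{params}
h=\eta^{12},\qquad\sigma=\eta^{13N},\qquad\xi=\sigma^3,\qquad d=\lceil\log_2(1/\xi)\rceil,\qquad K=16q\,8^q.
\end{equation}
Since $N\ge2$, we have $\xi\le h^6$.

Let $k\ge1$. Let $\mathcal Z\cong\R^{m+k}$ be the affine subspace on which the frozen coordinates have their input values, and let $\nabla'$ be the gradient with respect to $(x_1,\dots,x_{k-1},y)$. Define
\[
\Phi:\mathcal Z\to\R^{m+k},\quad\Phi(z)=\big(\nabla'f_v(z),\,-f_v(z)\big),\qquad W=\eta^{13}\{1,\dots,q\}^{m+k-1}.
\]
We regard $w\in W$ as a tilt by padding it with zeros. For a given $w$, a \emph{state} is a pair $(z,t)$ with
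\[
z\in\mathcal Z\cap B_{1/2}\qquad\text{and}\qquad\norm{\Phi(z)-(w,t)}\le\xi.
\]
We call $t$ the \emph{level} of the state. A higher level means a lower objective value. One evaluation decides whether a pair is a state.

\begin{algorithm}[h!]
\caption{SOLVE$(k,v,x,\eta)$}\label{alg:solve}
\begin{algorithmic}[1]
\LOOP
\STATE compute $y$ with $\norm{y-y_v^*(x)}\le\eta^7$ by the ellipsoid method on $\{\norm y\le1/2\}$;
\STATE let $g$ be the first $k$ entries of $\nabla_xf_v(x,y)$, and $\hat H$ the leading $k\times k$ block of $H(x,y)$;
\IF{$k=0$, or $\norm g\le\eta/2$ and $\hat H\succeq-(\eta/2)\mathbf I$}
\RETURN $(x,y)$;
\ENDIF
\STATE choose $s\in\arg\min\{g^\top s+\frac12s^\top\hat Hs:\norm s\le\eta^5\}$ and set $x^+=x+(s,0)$;
\STATE let $w$ be the next element of $W$ in a fixed cyclic order;
\STATE $z=\text{SOLVE}(k-1,v+w,x^+,\xi)$;
\STATE let $x$ be the $x$-part of FOLLOW$(z)$;
\ENDLOOP
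\end{algorithmic}
\end{algorithm}

The subroutine FOLLOW raises the level by extrapolation. Given nodes $t_i$ and points $\hat z_i\in\mathcal Z$ for $0\le i\le2d$, let $p_\infty$ be their interpolating polynomial. For a real \emph{trial center} $c$, put $u=|t-c|^{1/q}$ and $u_i=|t_i-c|^{1/q}$, and let
\begin{equation}\label{pc}
p_c(t)=\sum_{i=0}^{2d}\hat z_i\Big(\frac{u_i}{u}\Big)^d\prod_{j\ne i}\frac{u-u_j}{u_i-u_j}.
\end{equation}
This is the interpolant in the span of $u^{-d},\dots,u^d$. In Algorithm \ref{alg:follow}, a center is skipped if \eqref{pc} is undefined, and a stage is skipped if it meets a singular Newton matrix.

\begin{algorithm}[h!]
\caption{FOLLOW$(z)$}\label{alg:follow}
\begin{algorithmic}[1]
\STATE $t=\bar t=-f_v(z)$;
\FOR{stage $=1,\dots,320q^2+\lceil\log_2d\rceil$}
\STATE $(z_0,t_0)=(z,t)$, and $t_i=t_0+i\xi/(2d)$ for $1\le i\le2d$;
\FOR{$i=0,\dots,2d$}
\STATE start from $z_0$ if $i=0$, and otherwise from the value at $t_i$ of the polynomial interpolating $(t_j,\hat z_j)$, $j<i$;
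\STATE take $\nu_i=\lceil4\ln(21d/(i+1))\rceil$ Newton steps for $\Phi(\cdot)=(w,t_i)$ to get $\hat z_i$;
\ENDFOR
\FOR{$\delta=1,1,\frac12,\frac12,\frac14,\frac14,\dots$, as long as $\delta\ge h^2$}
\IF{$(p_c(t+\delta),t+\delta)$ is a state for some $c\in\{\infty,\bar t\}\cup\{t+\delta+j\delta/K:j=K,\dots,3K\}$}
\STATE replace $(z,t)$ by the first such state;
\ENDIF
\ENDFOR
\ENDFOR
\RETURN $z$;
\end{algorithmic}
\end{algorithm}

A good value of $q$ and a small enough $\eta$ depend on the model. Algorithm \ref{alg:main} shares its evaluations among all choices.

\begin{algorithm}[h!]
\caption{Minimax Trust Region with Continuation (MINIMAX-TRC)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\Lambda$, $R$, $\eps$;
\STATE normalize $f$, and fix an enumeration $(q_j,i_j)_{j\ge1}$ of the integer pairs with $q\ge2$ and $i\ge1$;
\STATE let run $j$ be SOLVE$(n,0,0,\eps_0/(i_jq_jN))$ with $q=q_j$;
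\STATE interleave the runs, giving run $j$ the evaluations whose number is $2^{j-1}$ modulo $2^j$;
\RETURN the $x$-part of the first output, in the original scale.
\end{algorithmic}
\end{algorithm}

We first show that every run is correct. This does not use the model. Say that a call is \emph{admissible} if
\[
\eta\le\eps_0/(qN),\qquad\norm v+\eta^3\le\eps_0^3,\qquad z_v(x)\in B,\qquad P_v(x)\le P(0).
\]
The top call of each run is admissible by \eqref{level}. In an admissible call, $\eta\le\min\{\mu,1/128\}$, and $\norm w\le h$ for all $w\in W$. Lemma \ref{lem:local} gives $\norm{z_v(x)}\le1/3$. Hence Step 2 of Algorithm \ref{alg:solve} costs $\cO(m^2\log(1/\eta))$ evaluations \cite[Section 3.2]{nesterov}, with bisection in place of the ellipsoid method when $m=1$.

The trust region step is that of MINIMAX-TR with a smaller radius, and the next lemma follows the descent argument of \cite{yaoxu}.

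\begin{lemma}\label{lem:tr}
Suppose that the admissibility conditions hold at the start of a pass through the loop of Algorithm \ref{alg:solve}, and that $k\ge1$. If the test in Step 4 succeeds, then $x$ is an $(\eta,\eta)$-SSP of $P_v$ with respect to $x_1,\dots,x_k$. Otherwise $P_v(x^+)\le P_v(x)-8h$ and $\norm{z_v(x^+)-z_v(x)}\le2\eta^4$.
\end{lemma}
\begin{proof}
The errors in $g$ and $\hat H$ are at most $\eta^7$ and $4\eta^5$. This proves the first claim.

For $\norm{s'}\le\eta^5$, \eqref{sc} gives $\norm{z_v(x+s')-z_v(x)}\le2\norm{s'}/\mu\le2\eta^4$. Hence $\norm{\nabla^2P_v(x+s')-\nabla^2P_v(x)}\le8\eta^{-3}\norm{s'}$. Suppose that the test fails. Since $\norm{\hat H}\le2/\eta$, a step of length $\eta^5$ along $-g$, or along a suitably signed leftmost eigenvector, has model value at most $-\eta^{11}/4$. Therefore
\[
P_v(x^+)-P_v(x)\le-\tfrac14\eta^{11}+\eta^{12}+2\eta^{15}+\tfrac43\eta^{12}\le-8h.\qedhere
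\]
\end{proof}

\begin{lemma}\label{lem:correct}
An admissible call terminates, and all its subcalls are admissible. Its output $(x',y')$ satisfies $z_v(x')\in B$, $P_v(x')\le P_v(x)$ and $\norm{y'-y_v^*(x')}\le\eta^7$. Each call of FOLLOW starts from a state whose level satisfies $-\bar t\le P(0)$. If it ends at level $t$, then the next call of FOLLOW in the same loop starts at a level $\ge t+5h$.
\end{lemma}
\begin{proof}
We use induction on $k$. The case $k=0$ is clear. Consider a pass that starts with the admissibility conditions and does not return.

By Lemma \ref{lem:tr} and \eqref{sc}, $z_{v+w}(x^+)\in B$. Hence $P_{v+w}(x^+)\le P_v(x^+)+h\le P_v(x)-7h$. Also $\norm{v+w}+\xi^3\le\norm v+\eta^3$, so the subcall is admissible. By induction and Lemma \ref{lem:local}, its output $z$ lies in $\mathcal Z\cap B_{1/2}$ and satisfies $\norm{\nabla'f_{v+w}(z)}\le\xi/2+\xi^7\le\xi$. Thus $(z,\bar t)$ is a state, and
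\begin{equation}\label{start}
-\bar t=f_v(z)\le P_{v+w}(x^+)+h\le P_v(x)-6h.
\end{equation}

FOLLOW ends in a state with level $t\ge\bar t$, at which $\norm{\nabla_yf_v}\le2h$. By \eqref{sc}, the new iterate $x^{\rm new}$ satisfies $z_v(x^{\rm new})\in B$ and
\[
P_v(x^{\rm new})\le-t+\xi+2h^2/\mu\le-t+h\le P_v(x)-5h.
\]
So the admissibility conditions persist. Applying \eqref{start} to the next pass gives the claim on levels. The loop is finite because $|f_v|\le1$ on $B$.
\end{proof}

\section{Complexity Analysis}\label{sec:cx}
Let $f$ be an instance of $\M$, and consider one admissible call with $k\ge1$. Throughout this section $q$ is a fixed multiple of an integer determined by $\M$, and $\eta$ is below a threshold determined by $\M$ and $q$.

All sets below are definable in terms of $\theta$, the scaling, $v$, $w$, $\eta$ and the frozen coordinates. The bounds that come from definability therefore depend only on $\M$. On $\mathcal Z\cap B$, the Jacobian $\Phi'$ is bounded by $2$ and is $2$-Lipschitz, and $\Phi$ takes values in $[-1,1]^{m+k}$. Every state has its level in $(-1,1)$.

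The first lemma finds a tilt for which the curves $\Phi(z)=(w,t)$ are well conditioned at almost all levels.

\begin{lemma}\label{lem:tilt}
There are $w\in W$ and a division of $[-1,1]$ into at most $J$ intervals, with $J$ depending only on $\M$, such that the interior $I$ of each interval either has length at most $h$ or has the following properties.
\begin{enumerate}
\item[(a)] If $(z,t)$ is a state and $t\in I$, then the smallest singular value of $\Phi'(z)$ exceeds $\sigma$.
\item[(b)] There are finitely many pointwise distinct maps $\gamma_j:I\to\mathcal Z\cap B$, which are $q$-regular with a common center $c_*$, such that for each $t\in I$ the points $\gamma_j(t)$ are exactly the solutions of $\Phi(z)=(w,t)$ in $\mathcal Z\cap B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $l=m+k-1$. Let $Z$ be the set of $z\in\mathcal Z\cap B$ at which the smallest singular value of $\Phi'(z)$ is at most $\sigma$, and let $E=\Phi(Z)+[-\xi,\xi]^{l+1}$. We have
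\[
\operatorname{vol}\Phi(Z)\le\int_Z|\det\Phi'|\le4^N\sigma.
\]
We pass from $\Phi(Z)$ to $E$ by thickening one coordinate at a time. At each step the current set is bounded, and it meets every line in that direction in a bounded number of intervals. So each step adds $\cO(\xi)$ to the volume. For small $\eta$ we obtain
\begin{equation}\label{vol}
\operatorname{vol}E=\cO(\sigma)<\eta^{13N-1}\le h\,\eta^{13l}.
\end{equation}

Write $E_w=\{t:(w,t)\in E\}$. Let $A_0$ be the set of $w\in\R^l$ for which $E_w$ contains an interval of length $h$. By \eqref{vol}, $A_0$ contains no cube of side $\eta^{13}$. With $e_i$ the coordinate vectors, define
\[
A_i=\{w:w+[0,\eta^{13}]e_i\subset A_{i-1}\},\qquad1\le i\le l.
\]
Then $A_l$ is empty. Each $A_{i-1}$ meets every line parallel to $e_i$ in at most $J_0$ intervals, where $J_0$ depends only on $\M$. A point of $W$ in $A_{i-1}\setminus A_i$ must be the last point of $W$ in its interval. Hence $|W\cap A_0|\le lJ_0q^{l-1}$, which is less than $|W|$ when $q>NJ_0$. Fix $w\in W\setminus A_0$.

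For $t\notin E_w$, all solutions of $\Phi(z)=(w,t)$ in $\mathcal Z\cap B$ are nondegenerate. So there are finitely many of them, and by definability their number is uniformly bounded. Let $\gamma_j(t)$ be the $j$th solution in lexicographic order. If there is no $j$th solution, or if $t\in E_w$, let $\gamma_j(t)$ be a fixed point outside $B$.

Cut $[-1,1]$ at the points given by Lemma \ref{lem:regular} and at the endpoints of the components of $E_w$. An open interval contained in $E_w$ has length at most $h$. On any other interval, (a) holds by the definition of $E$. There each $\gamma_j$ is continuous, so it either stays in $B$ or is the constant default value. Discarding the latter maps gives (b).
\end{proof}

For the next three lemmas, fix this $w$ and an interval $I=(\alpha,\beta)$ with properties (a) and (b). In the first two we consider a stage of FOLLOW with
\begin{equation}\label{base}
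\alpha+h\le t_0\le\beta-h,\qquad\text{and we put }D=|t_0-c_*|\ge h.
\end{equation}

\begin{lemma}\label{lem:nodes}
For one of the maps $\gamma=\gamma_j$ we have $\norm{\hat z_i-\gamma(t_i)}\le\xi^{7d}$ for all $0\le i\le2d$.
\end{lemma}
\begin{proof}
Let $t\in[t_0,t_0+\xi]$. By (a), the map $z\mapsto z-\Phi'(z_0)^{-1}(\Phi(z)-(w,t))$ moves $z_0$ by at most $2\sigma^2$. It is $8\sigma$-Lipschitz on the ball of radius $4\sigma^2$ about $z_0$. It therefore has a fixed point in this ball, which depends continuously on $t$. By (b) and connectedness, the fixed point is $\gamma(t)$ for a single $\gamma=\gamma_j$.

Within distance $\sigma/4$ of $z_0$ we have $\norm{(\Phi')^{-1}}\le2/\sigma$. So a Newton step turns an error $e\le4\sigma^2$ into an error of at most $2e^2/\sigma\le e^{4/3}$. Since $(4/3)^{\nu_i}\ge21d/(i+1)$, it suffices to show that the initial error at node $i$ is at most $\min\{4\sigma^2,\xi^{(i+1)/3}\}$.

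This is true for $i=0$. Let $i\ge1$, and suppose that the conclusion holds at the earlier nodes. By (R1) and Hermite's formula on the circle of radius $D/q\ge h/q$, extrapolation from exact values has error at most $2q(2q\xi/h)^i$. The extrapolation weights are binomial coefficients up to sign, so the errors at the earlier nodes add at most $2^i\xi^{7d}$. As $\xi/h\le\xi^{5/6}$, the sum is at most $\xi^{2i/3}$ for small $\eta$. Finally, $\xi^{2i/3}\le\min\{\sigma^2,\xi^{(i+1)/3}\}$.
\end{proof}

\begin{lemma}\label{lem:trial}
Let $t\in I$ and $t>t_0$. The pair $(p_c(t),t)$ is a state in each of the following cases.
\begin{enumerate}
\item[(i)] $c=\infty$ and $t-t_0\le D/(8q)$.
\item[(ii)] The nodes and $t$ lie on the same side of $c$ as of $c_*$, their distances from $c$ lie in $[h^2,8]$, and
\begin{equation}\label{annulus}
4\big(qr_-+|c-c_*|\big)\le\frac{a}{8^q\lambda},\qquad8^q\lambda a\le\frac{r_+}{4q},
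\end{equation}
where $a=|t_0-c|$, $b=|t-c|$ and $\lambda=\max\{a/b,b/a\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The point $\gamma(t)\in B$ satisfies $\norm{\nabla_yf_v}\le h$ and $f_v=-t\le P(0)$. So $\norm{\gamma(t)}\le1/3$ by Lemma \ref{lem:local}. It is therefore enough to prove that $\norm{p_c(t)-\gamma(t)}\le\xi/2$.

In case (ii), the numbers $u$ and $u_i$ in \eqref{pc} lie in $[h^2,8]$, and $|u_i-u_j|\ge\xi/(16qd)$ for $i\ne j$. The absolute values of the weights thus sum to at most
\[
(2d+1)(8/h^2)^d(128qd/\xi)^{2d}\le\xi^{-6d}.
\]
In case (i) they sum to at most $(2d+1)(4d/\xi)^{2d}\le\xi^{-6d}$. By Lemma \ref{lem:nodes}, the errors at the nodes contribute at most $\xi^d$. We now show that interpolation of the exact values has error at most $2q4^{-d}\le2q\xi^2$, which completes the proof.

In case (i), use (R1) and Hermite's formula on the circle $|\zeta-t_0|=D/q$. There $|t-t_i|\le|\zeta-t_i|/4$ and $|\zeta-t|\ge D/(2q)$. So the error is at most $2q4^{-2d-1}$.

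In case (ii), let $\varsigma$ be the sign of $t-c_*$ on $I$, and put $\omega=\lambda^{1/q}$. Consider the annulus $u_0/(8\omega)\le|\zeta|\le8\omega u_0$. By \eqref{annulus}, on this annulus $|c-c_*|\le|\zeta|^q/4$, and the modulus of $\zeta^q+\varsigma(c-c_*)$ lies in $(qr_-,r_+/q)$. By (R2), the map
\[
\widetilde\Gamma(\zeta)=\Gamma\Big(\zeta\big(1+\varsigma(c-c_*)\zeta^{-q}\big)^{1/q}\Big)
\]
is holomorphic there and bounded by $q$. It satisfies $\widetilde\Gamma(u)=\gamma(t)$ and $\widetilde\Gamma(u_i)=\gamma(t_i)$. By the residue theorem, the interpolation error equals
\[
\frac1{2\pi\mathrm i}\oint\frac{\widetilde\Gamma(\zeta)}{\zeta-u}\Big(\frac\zeta u\Big)^d\prod_{i=0}^{2d}\frac{u-u_i}{\zeta-u_i}\,d\zeta,
\]
where the integral is over the oriented boundary of the annulus.

Rescale so that $u_0=1$. Then $u\in\{\omega,1/\omega\}$ and $u_i\in[0.99,1.01]$. On both circles,
\[
|u-u_i|\le1.01\max\{u,1\},\qquad|\zeta-u_i|\ge0.86\max\{|\zeta|,1\}.
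\]
Group one factor $\zeta/u$ with each of $d$ pairs of nodes among $u_1,\dots,u_{2d}$. Each group has modulus at most
\[
1.01^2\,\omega\cdot\frac1{0.86^2\cdot8\omega}\le\frac14.
\]
Also $|\zeta-u|\ge\frac78\max\{|\zeta|,u\}$, which gives $\frac{|\zeta|\,|u-u_0|}{|\zeta-u|\,|\zeta-u_0|}\le1$ on both circles. So each circle contributes at most $q4^{-d}$.
\end{proof}

Polynomial extrapolation alone would need about $\log(1/h)$ stages to cross $I$. The trial centers reduce this number to about $\log\log(1/h)$, although $c_*$ is unknown.

\begin{lemma}\label{lem:follow}
If FOLLOW starts at a level $\bar t\ge\alpha+h$, then it ends at a level $\ge\beta-h$.
\end{lemma}
\begin{proof}
Suppose not. Levels never decrease, so every stage satisfies \eqref{base}. The map $\gamma$ may change from stage to stage, but the center $c_*$ does not. Let $D^+$ be the distance from $c_*$ to the level at the end of a stage.

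We first record a property of the loop over $\delta$. Let $T\le t_0+2$, and suppose that every target level in $(t_0,T)$ that the loop tries is accepted. Then the stage ends with
\begin{equation}\label{bisect}
t\ge T-2h^2.
\end{equation}
Indeed, by induction $T-t\le2\delta$ before the scale $\delta$ is used, and $T-t\le\delta$ afterwards.

Apply this with $T=\min\{t_0+D/(8q),\beta\}$ and Lemma \ref{lem:trial}(i). As the level stays below $\beta-h$, every stage raises it by at least $D/(8q)-2h^2\ge D/(16q)$. Since $\ln(8K)\le5q$, it follows that
\begin{equation}\label{taylor}
\text{any $160q^2$ consecutive stages change $D$ by a factor of at least $8K$.}
\end{equation}

\emph{Case 1: $c_*\le\alpha$, so that $D$ increases.} Put $\bar D=\bar t-c_*\ge\max\{r_-,h\}$. We claim that if $D\ge2\bar D$, then
\begin{equation}\label{back}
D^+\ge b_*:=\min\Big\{\frac{D^2}{2K\bar D},\frac{r_+}K\Big\}.
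\end{equation}
Take $c=\bar t$ and a target $t'\in(t_0,\bar t+b_*)$. Then $a\ge D/2\ge\bar D$ and $a<b<b_*$. The target lies in $I$ because $t'-c_*\le2b<r_+$. Moreover,
\[
4\big(qr_-+|c-c_*|\big)\le8q\bar D\le\frac{a^2}{8^qb},\qquad8^qb\le\frac{r_+}{4q}.
\]
So Lemma \ref{lem:trial}(ii) applies. Now \eqref{bisect} and $\bar D\ge2h^2$ give \eqref{back}.

By \eqref{taylor}, after $160q^2$ stages the ratio $\varrho=D/(2K\bar D)$ is at least $2$. By \eqref{back}, each further stage at least squares $\varrho$, until $D\ge r_+/K$. Since $\varrho\le3/h<2^d$, this takes at most $\lceil\log_2d\rceil$ stages. By \eqref{taylor}, the remaining $160q^2$ stages give $D>r_+$, which is impossible.

\emph{Case 2: $c_*\ge\beta$, so that $D$ decreases.} We claim that
\begin{equation}\label{forward}
D^+\le4\delta_*,\qquad\text{where }\delta_*=\max\{Kr_-,\ KD^2/r_+,\ h^2\}.
\end{equation}
If $D\ge4$, then $r_-\ge D/2$ and the claim is trivial. Otherwise let $\delta_0\le1$ be the power of two with $2\delta_0\le D<4\delta_0$. The claim is again trivial if $\delta_0<\delta_*$.

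Let $\delta\in[\delta_*,\delta_0]$ be a scale, and suppose that the current level satisfies $2\delta\le c_*-t<4\delta$. The target $t'=t+\delta$ satisfies $r_-<\delta\le c_*-t'<3\delta$, so it lies in $I$. One of the trial centers has $0\le c-c_*<\delta/K$. For this center $\delta\le b<a\le2D$, and
\[
4\big(qr_-+|c-c_*|\big)\le\frac\delta{8^q}\le\frac b{8^q},\qquad\frac{8^qa^2}b\le\frac{4\cdot8^qD^2}\delta\le\frac{r_+}{4q}.
\]
By Lemma \ref{lem:trial}(ii), the target is accepted. Each scale is used twice. So if $c_*-t<4\delta$ before the scale $\delta$, then $c_*-t<2\delta$ after it. The first inequality holds at $\delta_0$. Induction down to the last scale $\delta\ge\delta_*$ proves \eqref{forward}.

By \eqref{taylor}, after $160q^2$ stages the ratio $\varrho=4KD/r_+$ is at most $1/2$. In particular $r_+\le3$, because $r_+-r_-\le2$. Since $D^+\ge h>4h^2$, \eqref{forward} shows that each further stage replaces $\varrho$ by at most $\varrho^2$, until $D\le4Kr_-$. Since $\varrho\ge h>2^{-d}$, this takes at most $\lceil\log_2d\rceil$ stages. By \eqref{taylor}, the remaining $160q^2$ stages give $D\le r_-/2$, which is impossible.
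\end{proof}

We can now prove the main result. It is stated for the original, unnormalized function.

\begin{theorem}\label{thm:main}
For every model $\M$ there is a constant $C_\M$ with the following property. Let $f$ satisfy Assumption \ref{ass:basic} and be an instance of $\M$, and let $\eps\in(0,1]$. Then MINIMAX-TRC returns a point $x$ with $\norm x\le R$ and
\[
P(x)\le P(0),\qquad\norm{\nabla P(x)}\le\eps,\qquad\nabla^2P(x)\succeq-\eps\mathbf I
\]
after at most $C_\M\log(\Lambda/\eps)\log\log(\Lambda/\eps)$ evaluations.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:tr} and \ref{lem:correct} and by \eqref{level}, the output of every run has the stated properties. Choose a run $j$ whose $q_j$ and $i_j$ meet the requirements of this section for all $k\le n$. The index $j$ depends only on $\M$. In every call of this run, $\log(1/\eta)$ and $d$ are $\cO(L)$, where $L=\log(\Lambda/\eps)$.

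Consider a call with $k\ge1$, and take $w$ and the intervals from Lemma \ref{lem:tilt}. We count the passes that use $w$. By Lemma \ref{lem:correct}, their starting levels $\bar t$ increase by at least $5h$ from one to the next. So at most one of them starts in an interval of length at most $h$. In any other interval $[\alpha,\beta]$, the second such pass starts above $\alpha+h$. It ends at a level $\ge\beta-h$ by Lemma \ref{lem:follow}, and the third starts beyond $\beta$. Hence at most $2J$ passes use $w$, and the call makes at most $(2J+1)q^N$ passes in all.

A stage of FOLLOW takes $\sum_{i=0}^{2d}\nu_i$ Newton steps. This sum is $\cO(d)$ by Stirling's formula. The stage also tests $\cO(K\log(1/h))$ pairs. So FOLLOW costs $\cO(L\log L)$ evaluations. Let $T_k$ be the largest cost of a call at depth $k$. Then $T_0=\cO(L)$ and
\[
T_k\le(2J+1)q^N\big(T_{k-1}+\cO(L\log L)\big).
\]
Therefore $T_n=\cO(L\log L)$. Interleaving multiplies this by at most $2^j$.
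\end{proof}

\begin{remark}
The run used in the proof solves a number of trust region subproblems that is bounded independently of $\eps$ and $\Lambda$. The rest of its work is a number of arithmetic operations and root extractions that is polynomial in $L$.
\end{remark}

\section{Two Extensions}\label{sec:ext}
We first remove strong concavity. Let $Y=\{y:a_i^\top y\le b_i,\ 1\le i\le l\}$ be a fixed nonempty polytope. Put
\[
P_Y(x)=\max_{y\in Y}f(x,y),\qquad\widehat P(x)=\min_u\big\{P_Y(u)+\Lambda\norm{u-x}^2\big\}.
\]

\begin{theorem}\label{thm:concave}
Let $f\in C^2(\R^N)$ be concave in $y$, with $\norm{\nabla^2f}\le\Lambda$ everywhere. Suppose that $\Lambda\ge16$ and $R\in[1,\Lambda]$ are known, that Assumption \ref{ass:basic}(2) holds, and that
\[
\{x:P_Y(x)\le P_Y(0)+2\}\times Y\subset B_{R-1}.
\]
Suppose also that $f$ on $B_{4R}$ is given by a fiber of a model $\M$. Then, for $\eps\in(0,1]$, a point with $\norm{\nabla\widehat P(x)}\le\eps$ can be found with at most $C_{\M,Y}\log(\Lambda/\eps)\log\log(\Lambda/\eps)$ evaluations.
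\end{theorem}
\begin{proof}
For $\nu>0$ let
\[
f^\nu(x,y)=f(x,y)-\frac\nu2\norm y^2-\nu^{-2}\sum_i(a_i^\top y-b_i)_+^3,\qquad P^\nu(x)=\max_{y\in\R^m}f^\nu(x,y).
\]
These functions come from one model, which depends only on $\M$ and $Y$.

Let $\norm x\le4R$. On $Y$ we have $\norm{\nabla_yf(x,\cdot)}\le6\Lambda^2$. Write $\Delta=\operatorname{dist}(y,Y)$. Concavity and Hoffman's bound \cite{hoffman} give a constant $C_Y$ such that
\[
f^\nu(x,y)\le P_Y(x)+6\Lambda^2\Delta-\frac{\Delta^3}{C_Y\nu^2},\qquad P^\nu(x)\ge P_Y(x)-\frac{\nu\Lambda^2}2.
\]
Take $\nu=c_Y\eps^2/\Lambda^4$ with a small constant $c_Y>0$. Then $|P^\nu(x)-P_Y(x)|\le\eps^2/(64\Lambda)$, and the maximizer of $f^\nu(x,\cdot)$ has $\Delta\le1$. Hence $f^\nu$ satisfies Assumption \ref{ass:basic} with the same $R$ and with $\Lambda$ replaced by a polynomial in $\Lambda/\eps$. Theorem \ref{thm:main} gives $x$ with $\norm x\le R$ and $\norm{\nabla P^\nu(x)}\le\eps/8$ at the stated cost.

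Both $P^\nu$ and $P_Y$ become convex when $\frac\Lambda2\norm\cdot^2$ is added. So if $\norm{u-x}=\eps/(2\Lambda)$, then
\[
P_Y(u)+\Lambda\norm{u-x}^2-P_Y(x)\ge\frac{\eps^2}\Lambda\Big(\frac18-\frac1{16}-\frac1{32}\Big)>0.
\]
By convexity, the minimizer $u^*$ in the definition of $\widehat P(x)$ lies within $\eps/(2\Lambda)$ of $x$. Thus $\norm{\nabla\widehat P(x)}=2\Lambda\norm{x-u^*}\le\eps$.
\end{proof}

Formulas that use the exponential on an unbounded range, such as a softmax with arbitrary temperature, are not globally subanalytic. They are definable in the larger o-minimal structure $\R_{\rm an,exp}$ \cite{vddm}. The next theorem shows that no family of this kind can force a polynomial complexity.

\begin{theorem}\label{thm:omin}
There is a deterministic algorithm with the following property. Let $\M$ be definable in an arbitrary o-minimal expansion of the real field, and let $\vartheta>0$. Under the remaining hypotheses of Theorem \ref{thm:main}, the algorithm returns an $(\eps,\eps)$-SSP after at most $C_{\M,\vartheta}(\Lambda/\eps)^\vartheta$ evaluations.
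\end{theorem}
\begin{proof}
Change FOLLOW in three ways: set $d=q$, compute every $\hat z_i$ by $\nu_0$ Newton steps from $z_0$, and use $\lceil\xi^{-1/q}\rceil$ stages. Lemma \ref{lem:correct} is unaffected.

In Lemma \ref{lem:tilt}, replace the cuts given by Lemma \ref{lem:regular} by the following ones. By the monotonicity theorem \cite{vddm}, a number of cuts depending only on $\M$ and $q$ makes each component of each $\gamma_j$ of class $C^{2q+1}$, with monotone derivatives of constant sign up to that order. The mean value theorem and induction on the order then give
\[
\norm{\gamma_j^{(2q+1)}(t)}\le C_q\operatorname{dist}(t,\partial I)^{-2q-1}.
\]
The Newton estimate in the proof of Lemma \ref{lem:nodes} still gives errors of at most $\xi^{7d}$ at the nodes.

Let $q\ge4N$, and let $\Delta=\operatorname{dist}(t_0,\partial I)\ge h$. Then $\xi^{1/(2q)}\Delta\ge h^{3/2}$. For $h^2\le t-t_0\le\xi^{1/(2q)}\Delta$, the error of $p_\infty(t)$ is $\cO(\xi^{1+1/(2q)})$. As in Lemma \ref{lem:trial}, such targets are accepted when $\eta$ is small. By \eqref{bisect}, each stage raises the level by at least $\xi^{1/(2q)}\Delta/2$. So $\cO(\xi^{-1/(2q)}\log(1/h))$ stages take it from $\alpha+h$ to $\beta-h$, and Lemma \ref{lem:follow} holds for small $\eta$.

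If the top call has accuracy $\eta$, the smallest $\xi$ in a call of FOLLOW is $\eta^{(39N)^n}$. The proof of Theorem \ref{thm:main} now gives the cost $\cO(\eta^{-(39N)^n/q}\log(1/\eta))$. It remains to take $q$ large.
\end{proof}

\section{Lower Bounds}
Fix two piecewise polynomial $C^3$ functions on $\R$. The first, $\chi$, takes values in $[-1,1]$, equals $-1$ on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. The second, $\psi$, is even and convex, vanishes on $[-3,3]$ and has slope $1$ on $[4,\infty)$. For $a\in[1,2]$ and $\omega\in(0,1]$, let
\begin{equation}\label{hard}
f(x,y)=P(x)-\frac{y^2}2,\qquad P(x)=2\omega^3x\,\chi\Big(\frac{x-a}\omega\Big)+\psi(x).
\end{equation}
This is a semialgebraic model with $n=m=1$. The first three derivatives of $P$ are bounded uniformly in $a$ and $\omega$. So all instances satisfy Assumption \ref{ass:basic} with the same $R$ and $\Lambda$.

\begin{theorem}\label{thm:lower}
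Let $\eps\in(0,1]$, and consider the instances \eqref{hard} with $\omega=\eps^{1/3}$.
\begin{enumerate}
\item[(a)] Suppose that a randomized algorithm uses at most $T$ evaluations and, on every instance, outputs a point with $|P'(x)|\le\eps$ with probability at least $1/2$. Then $T\ge\frac13\log_2(1/\eps)-3$.
\item[(b)] Suppose that a method starts at $0$, and that either all its steps have length $\cO(\sqrt\eps)$, or all its steps satisfy $P(x_t)-P(x_{t+1})\ge c|x_{t+1}-x_t|^3$ for a fixed $c>0$. Then it needs $\Omega(\eps^{-1/2})$ steps to reach $|P'(x)|\le\eps$. The first condition covers MINIMAX-TR, and the second covers MINIMAX-TRACE.
\end{enumerate}
\end{theorem}
\begin{proof}
Outside the window $(a,a+\omega)$ we have $|P'|\ge2\eps$. There an evaluation reveals only on which side of the window the point lies.

(a) Choose $a=1+j\omega$ with $j$ uniform in $\{0,\dots,\lfloor1/\omega\rfloor-1\}$. These windows are disjoint. Fix the random seed, and count the output as one more query. Until a query falls in the window, the queries follow a binary decision tree with fewer than $2^{T+1}$ nodes. Each node lies in at most one window. Hence $2^{T+1}\ge\frac12\lfloor1/\omega\rfloor\ge1/(4\omega)$.

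(b) The method must travel a distance of at least $1$, which settles the first case. In the second case, $P(0)-\inf P\le6\eps$. If the method takes $T$ steps, H\"older's inequality gives $cT^{-2}\le c\sum_t|x_{t+1}-x_t|^3\le6\eps$.
\end{proof}

\begin{remark}\label{rem:global}
Theorem \ref{thm:main} cannot be proved by learning $f$, and it has no analogue for global minimization. Consider the model $f(x,y)=P(x)-y^2/2$ with
\[
P(x)=\psi(\norm x)-\omega^3\big(1-\norm{x-a}^2/\omega^2\big)_+^4,\qquad\norm a\le1,\quad0<\omega\le1.
\]
An evaluation outside the ball $\norm{x-a}<\omega$ does not depend on $a$, and there are $\Omega(\omega^{-n})$ disjoint balls of this kind. So finding a point with $P(x)\le\inf P+\omega^3/2$ takes $\Omega(\omega^{-n})$ evaluations.
\end{remark}

\section{Conclusions}
Over any fixed globally subanalytic family that satisfies Assumption \ref{ass:basic}, second order stationary points of nonconvex-strongly concave minimax problems can be found with $\cO(\log(\Lambda/\eps)\log\log(\Lambda/\eps))$ evaluations. The bound is uniform over the family, and no algorithm can remove the factor $\log(1/\eps)$. Two questions remain open. The first is whether the $\log\log$ factor is needed. The second is how small the constant can be made for specific models.

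\end{document}
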